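# Risk-Seeking as Optimism in Linear Bandits: Constant Regret with Two Probes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that probes two actions and keeps the better one is known to have bounded regret in online linear optimization, provided the whole reward vector is revealed after each round. We settle the corresponding question under adversarial bandit feedback, where only the two probed rewards are seen. For every set of $N$ actions in $\mathbb R^d$, we obtain regret $O(d\log(2d)\min\{\log N,\,d\log(2d)\})$ at all horizons. A lower bound shows that this is optimal up to a factor $O(\log^2 d)$ in the worst case over action sets. For routing in an acyclic graph with $d$ edges and $N$ paths, a linear-time algorithm has regret at most $8d\log N$, and there are graphs on which this is optimal up to a constant. The proofs rest on the correspondence between optimism and risk-seeking. An optimistic value function never falls far behind the best action, and with suitable reward estimates it is dominated by the risk-seeking payoff that two probes collect.

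## I. Introduction

In an adversarial linear bandit, a learner repeatedly chooses a point of a set in $\mathbb R^d$ and sees only its reward under a linear function chosen by an adversary. Routing with end-to-end measurements is the standard example [1]. With $N$ actions, the regret after $T$ rounds is $O(\sqrt{dT\log N})$ [2], and growth as $\sqrt T$ is unavoidable.

Bhaskara, Gollapudi, Im, Kollias and Munagala [3] showed that this growth can disappear when the learner *probes* a few actions and keeps the best. With two probes and full information, their regret for linear optimization is independent of $T$. Their bandit results require stochastic rewards. They include $O(n^2)$ for $n$ independent arms with three probes, and $\tilde O(n^{8/3}T^{1/3})$ for correlated arms with four. They name improving on $\sqrt T$ for adversarial bandits as their main open problem.

Orton and Falck [4] consider the same payoff, with bounds polynomial in $T$. Guan [5] recently determined minimax rates for unstructured arms. These include $\Theta(\min\{T,n\})$ for independent arms and two probes, and that work also treats fixed reward arrays. For linear bandits on the Euclidean ball, a related query model admits $O(\log T)$ regret [6].

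Each of these bandit bounds grows with the horizon or with the number of arms. The number of arms is exponential in routing, a motivating example of [3], and infinite for general action sets. We therefore ask: *Do two probes give adversarial linear bandits a regret that is polynomial in the dimension and independent of the horizon, and what is the optimal rate?*

*Statement of contribution.* The answer is yes for every action set. The optimal worst-case rate is $d\min\{d,\log N\}$, up to logarithms of $d$ (Theorems 2 and 4). This answers the question of [3], in their AllProbe model, for arbitrary linear structure. We claim nothing new for unstructured arms. For shortest paths we also give an efficient algorithm without the $\log d$ factor (Theorem 3).

Our starting point is the work of Zhang, Li, Ozdaglar, Shamma and Zardini [7], who identify optimism in cooperative reinforcement learning with a risk-seeking evaluation of the agents' own randomization. Keeping the better of two random actions is also such an evaluation, so a probing learner can be paid its optimistic value. That a second probe can pay for learning is an idea of [3], developed further in [5]. Our main new ingredient is a reward estimator that is bounded, never pessimistic in expectation, and has bias and variance that vanish with the benefit of the second probe.

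## II. Preliminaries

This section defines the probing model, two risk-seeking evaluations, and the optimistic value functions used throughout. Logarithms are natural unless a base is shown.

### A. Linear Bandits with Two Probes

Let $\mathcal X\subset\mathbb R^d$ be bounded, and let $\mathcal R$ be the set of affine functions that map $\mathcal X$ into $[0,1]$. In round $t$, an adversary chooses $r_t\in\mathcal R$, possibly depending on earlier rounds. The learner chooses $A_t,B_t\in\mathcal X$, observes $r_t(A_t)$ and $r_t(B_t)$, and earns the larger. Its regret is

$$
\mathrm{Reg}_T=\sup_{x\in\mathcal X}\ \mathbb E\sum_{t=1}^T\Big[r_t(x)-\max\{r_t(A_t),r_t(B_t)\}\Big].
$$

Our algorithms use only the difference $r_t(A_t)-r_t(B_t)$. The lower bound allows both values to be used. Unless stated otherwise, $\mathcal X$ is finite with $N$ elements.

We measure distances by $\|x-x'\|=\sup_{r\in\mathcal R}|r(x)-r(x')|$. This extends to a norm on the span of $\mathcal X-\mathcal X$, in which $\mathcal X$ has diameter at most one. By the usual volume argument, $\mathcal X$ contains a $\delta$-net of size at most $(3/\delta)^d$ for every $\delta\le1$.

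### B. Risk-Seeking Evaluations

An evaluation $\sigma(p,f)$ of a reward $f$ under a distribution $p$ is *risk-seeking* if $f\mapsto\sigma(p,-f)$ is a convex risk measure [8]. We use two instances.

**Example 1 (Entropic evaluation).** For $\beta>0$,

$$
\sigma_\beta(p,f)=\beta^{-1}\log\mathbb E_p e^{\beta f}=\max_{\hat p}\big\{\mathbb E_{\hat p}f-\beta^{-1}\mathrm{KL}(\hat p\,\|\,p)\big\}.\tag{1}
$$

The maximizer is $\hat p\propto p\,e^{\beta f}$. The second expression shows that $\sigma_\beta$ is nondecreasing in $\beta$.

**Example 2 (Best of two).** For independent $A,B\sim p$,

$$
\mathbb E\max\{f(A),f(B)\}=\mathbb E_pf+\tfrac12\Delta(p,f),\qquad \Delta(p,f):=\mathbb E|f(A)-f(B)|.\tag{2}
$$

### C. Optimistic Value Functions

We represent $\mathcal X$ as the set of maximal paths from a state $s_0$ in a finite directed acyclic graph. A policy $\pi$ assigns positive probabilities $\pi(e|s)$ to the edges leaving each nonterminal state $s$. It induces a distribution $p$ on $\mathcal X$.

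Write $e^+$ for the head of $e$, and $(s,e)\in x$ if the path $x$ leaves $s$ through $e$. For edge rewards $g$, let $g(x)$ be their sum along $x$.

Fix a parameter $\beta_s>0$ at each nonterminal state. Following [7], the *optimistic value* is

$$
V_g^\pi(s)=\max_{\hat\pi}\ \mathbb E_{\hat\pi}\Big[\sum_{(s',e)}\Big(g(e)-\beta_{s'}^{-1}\mathrm{KL}\big(\hat\pi(\cdot|s')\,\|\,\pi(\cdot|s')\big)\Big)\Big],
$$

where the sum runs along a path drawn from $\hat\pi$ starting at $s$. Terminal states have value zero.

## III. Bellman Equation and Regret Theorem for Optimistic Value Functions

We first record the recursion for $V_g^\pi$, and then reduce constant regret to a one-round estimation problem. Equation (3) is the acyclic form of [7, Lemma 1], with a state-dependent parameter.

**Lemma 1 (Bellman equation).** Let $V=V_g^\pi$ and $Q(e)=g(e)+V(e^+)$. The value and the maximizing policy satisfy

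$$
V(s)=\sigma_{\beta_s}\big(\pi(\cdot|s),Q\big),\qquad \hat\pi(e|s)=\pi(e|s)\,e^{\beta_s(Q(e)-V(s))}.\tag{3}
$$

For every $x\in\mathcal X$,

$$
g(x)-V(s_0)=\sum_{(s,e)\in x}\beta_s^{-1}\log\frac{\hat\pi(e|s)}{\pi(e|s)}.\tag{4}
$$

Suppose also that $\beta g(x)\le1$ for all $x$, and that $\beta_s\le\beta$ at every state from which an edge with $g\ne0$ can be reached. Then

$$
V(s_0)\le\mathbb E_{x\sim p}\big[g(x)+\beta g(x)^2\big].\tag{5}
$$

*Proof.* Backward induction with (1) gives (3). Each summand of (4) equals $g(e)+V(e^+)-V(s)$, and these telescope.

For (5), replace every $\beta_s$ by $\beta$. States that cannot reach a nonzero reward keep the value zero, and by monotonicity no other value decreases. With a common parameter, (3) unrolls to $\sigma_\beta(p,g)$. Now apply $e^z\le1+z+z^2$ for $z\le1$, and $\log(1+z)\le z$. ∎

**Definition 1.** An *optimistic estimator* for $\pi$ is a randomized rule that draws probes $(A,B)$ with $B\sim p$, observes $r(A)-r(B)$, and returns bounded edge rewards $g$. For every $r\in\mathcal R$, it must satisfy

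$$
\mathbb E\,g(x)\ge r(x)-\mathbb E_pr\quad\text{for all }x\in\mathcal X,\tag{O1}
$$

$$
\mathbb E\,V_g^\pi(s_0)\le\tfrac14\Delta(p,r).\tag{O2}
$$

**Algorithm 1: Two-Probe Optimistic Policy Update**

Start from a policy $\pi_1$. In round $t$, toss a fair coin.

1. On heads, probe independent $A_t,B_t\sim p_t$ and set $g_t=0$.
2. On tails, run an optimistic estimator for $\pi_t$ to obtain $g_t$.
3. Let $\pi_{t+1}$ be the policy $\hat\pi$ of (3) for $(\pi_t,g_t)$.

**Theorem 1 (Regret theorem).** If every policy has an optimistic estimator, then for all $T$, Algorithm 1 satisfies

$$
\mathrm{Reg}_T\le2\max_{x\in\mathcal X}\sum_{(s,e)\in x}\beta_s^{-1}\log\frac1{\pi_1(e|s)}.
$$

*Proof.* Let $\mathbb E_t$ condition on the past and on $r_t$. Put $V_t=V_{g_t}^{\pi_t}(s_0)$ and $\Delta_t=\Delta(p_t,r_t)$.

On heads the expected payoff is given by (2). On tails the payoff is at least $r_t(B_t)$. The expected payoff of the round is therefore at least $\mathbb E_{p_t}r_t+\Delta_t/4$. Since $g_t=0$ and $V_t=0$ on heads, (O1) and (O2) give

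$$
2\,\mathbb E_t[g_t(x)-V_t]\ \ge\ r_t(x)-\mathbb E_{p_t}r_t-\tfrac14\Delta_t\ \ge\ \mathbb E_t\big[r_t(x)-\max\{r_t(A_t),r_t(B_t)\}\big].
$$

By (4),

$$
\sum_{t=1}^T\big(g_t(x)-V_t\big)=\sum_{(s,e)\in x}\beta_s^{-1}\log\frac{\pi_{T+1}(e|s)}{\pi_1(e|s)}.
$$

Take expectations and use $\pi_{T+1}\le1$. ∎

**Remark 1 (Interpretation).** The telescoping step is that of exponential weights [9], [10]. It says that the cumulative optimistic value trails every action by at most a constant. With one probe, the excess of this value over the mean must be made small by letting $\beta$ decrease with $T$. Condition (O2) charges the excess to the premium in (2), so $\beta$ can remain fixed.

## IV. Optimistic Update for Arbitrary Action Sets

We now construct optimistic estimators. The usual linear estimators are not enough. Mixing in a fixed exploration distribution gives bounded estimates, but their variance need not vanish with $\Delta(p,r)$. Least squares under $p$ can have the right variance, but can be arbitrarily large at unlikely actions.

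Fix an anchor $B\in\mathcal X$ and let $\mathcal F_B=\{r-r(B):r\in\mathcal R\}$. Probing $(b,B)$ reveals $f(b)\in[-1,1]$ for the current $f\in\mathcal F_B$. Let $\mathcal U$ be a finite family of *targets*, each a pair $(x_u,x_u')$ of actions, and set

$$
D_u(f)=f(x_u)-f(x_u'),\qquad a_u(f)=|f(x_u)|+|f(x_u')|.
$$

To estimate the differences $D_u$, we use a list $b_1,\dots,b_m\in\mathcal X$ and *scores* $\psi_{u,i}:[-1,1]\to\mathbb R$. Write

$$
S_u(f)=\sum_{i=1}^m\psi_{u,i}(f(b_i)),\qquad W_u(f)=\sum_{i=1}^m\psi_{u,i}(f(b_i))^2.
$$

**Definition 2.** Let $\mu$ be a distribution on $\mathcal U$. An *$(m,\lambda,\gamma)$-design* is a finitely supported random choice of list and scores such that, for every $f\in\mathcal F_B$,

$$
S_u(f)\ge D_u(f)\quad\text{and}\quad\lambda|\psi_{u,i}|\le1\qquad\text{surely, for all }u,i,\tag{D1}
$$

$$
\mathbb E\,\mathbb E_{u\sim\mu}\big[S_u(f)-D_u(f)+\lambda W_u(f)\big]\le\gamma\,\mathbb E_{u\sim\mu}\,a_u(f).\tag{D2}
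$$

**Lemma 2 (Anchored targets).** If $x_u'=B$ for all $u$, then every $\mu$ has an $(m_0,\frac18,\frac3{16})$-design, where $m_0=\lfloor55\,d\log_2(16d)\rfloor$.

**Lemma 3 (Short targets).** Let $0<\eta\le1/(2d)$. If $\|x_u-x_u'\|\le\eta^{12}$ for all $u$, then every $\mu$ has a $(2d,\eta^{-1},6d\eta)$-design.

Both proofs are deferred to the Appendix.

**Remark 2 (Interpretation).** The designs expand each target in a suitable basis. Large coefficients occur only at basis elements where $|f|$ is small on average. Their total contribution is bounded, because the target and the remaining terms are bounded. We may therefore replace each such term by its truncated absolute value. The resulting estimate is bounded and errs only upward, and the probing premium covers the error.

### A. Learning Algorithm

Lemma 2 alone would give regret $O(d\log(2d)\log N)$. To obtain a bound free of $N$ as well, we arrange the actions in a tree of nets, as in algorithmic chaining [11]. Deeper states are made more risk-seeking.

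Let $\eta_j=4^{-j}/(64d)$ and $\delta_j=\eta_{j+1}^{12}/4$. For $j\ge0$, choose a $\delta_j$-net $\mathcal N_j\subseteq\mathcal X$ with

$$
\log|\mathcal N_j|\le\min\{\log N,\ d\log(3/\delta_j)\}.\tag{6}
$$

Take $J$ large enough that $\mathcal N_J=\mathcal X$. Level $j$ of the tree is a copy of $\mathcal N_j$. Nodes at level $0$ are children of the root $s_0$. For $j\ge1$, the parent $v^-$ of a level-$j$ node $v$ is a nearest point of $\mathcal N_{j-1}$. Delete nodes with no descendant at level $J$, so that maximal paths correspond to actions.

For $j\ge1$, two leaves below the same level-$(j-1)$ node are at distance at most

$$
2\sum_{i\ge j-1}\delta_i\le4\delta_{j-1}=\eta_j^{12}.\tag{7}
$$

Set $(\lambda_0,\gamma_0)=(\frac18,\frac3{16})$, and $(m_j,\lambda_j,\gamma_j)=(2d,\eta_j^{-1},6d\eta_j)$ for $j\ge1$. Let $q_j=2^{-j-1}$. Parents of level-$j$ nodes use the parameter $\beta_j=\lambda_jq_j/m_j$, that is,

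$$
\beta_0=\frac1{16m_0},\qquad\beta_j=2^{j+4}\quad(j\ge1).
$$

Let $\mu_j$ be the distribution of the level-$j$ node visited by $\pi$.

**Algorithm 2: Optimistic Policy Evaluation on the Tree**

1. Independently for each node $v$, draw a leaf $x_v$ by running $\pi$ from $v$. Set $B=x_{s_0}$.
2. For each level $j$, draw an $(m_j,\lambda_j,\gamma_j)$-design for the targets $(x_v,x_{v^-})$ at that level, weighted by $\mu_j$.
3. Select level $j$ with probability $q_j$. With the remaining probability, probe $(B,B)$ and return $g=0$.
4. Draw $i$ uniformly from $\{1,\dots,m_j\}$ and probe $(b_i,B)$.
5. On the edge entering each level-$j$ node $v$, set $g=(m_j/q_j)\,\psi_{v,i}\big(r(b_i)-r(B)\big)$. Set $g=0$ on all other edges.

The designs in Step 2 exist by Lemma 2 at level $0$, and by Lemma 3 and (7) at the other levels.

**Theorem 2 (Constant regret for every action set).** Let $\pi_1$ choose children uniformly. For an absolute constant $C$ and all $T$, Algorithms 1 and 2 satisfy

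$$
\mathrm{Reg}_T\le C\,d\log(2d)\,\min\{\log N,\ d\log(2d)\}.
$$

For any bounded $\mathcal X\subset\mathbb R^d$ and any given horizon, regret $C\,d^2\log^2(2d)+1$ is attainable.

*Proof.* We check that Algorithm 2 is an optimistic estimator. Clearly $B\sim p$. Put $f=r-r(B)$ and $\Delta=\Delta(p,r)$, and let $\mathbb E'$ condition on Steps 1 and 2.

Let $v_0,\dots,v_J$ be the nodes on the path to a leaf $x$. Since $x_{v_J}=x$, (D1) gives

$$
\mathbb E'g(x)=\sum_jS_{v_j}(f)\ge\sum_j\big[f(x_{v_j})-f(x_{v_j^-})\big]=r(x)-r(B).
$$

Averaging over $B$ proves (O1).

Suppose level $j$ is selected. Then $\beta_j|g(x)|\le1$ by (D1). Every state above that level has parameter at most $\beta_j$, so (5) applies with $\beta=\beta_j$. Averaging over $j$ and $i$ gives

$$
\mathbb E'V_g^\pi(s_0)\le\sum_j\mathbb E_{v\sim\mu_j}\big[S_v(f)+\lambda_jW_v(f)\big].
$$

By (D2),

$$
\mathbb E\,V_g^\pi(s_0)\le\sum_j\mathbb E\,\mathbb E_{v\sim\mu_j}\big[D_v(f)+\gamma_ja_v(f)\big].
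$$

If $v\sim\mu_j$ is drawn independently of Step 1, then $x_v$ has law $p$ and is independent of $B$. The same holds for $x_{v^-}$ when $j\ge1$, while $x_{v^-}=B$ when $j=0$. Hence $D_v(f)$ has mean zero. The mean of $a_v(f)$ is $\Delta$ at level $0$ and $2\Delta$ at the other levels. Therefore

$$
\mathbb E\,V_g^\pi(s_0)\le\Big(\frac3{16}+12d\sum_{j\ge1}\eta_j\Big)\Delta=\frac\Delta4,
$$

which is (O2).

Theorem 1 now yields

$$
\mathrm{Reg}_T\le32\,m_0\log|\mathcal N_0|+\sum_{j=1}^J2^{-j-3}\log|\mathcal N_j|.
$$

The first claim follows from (6), because $\log(3/\delta_j)=O(j+\log(2d))$. For infinite $\mathcal X$, run the algorithm on a finite $1/T$-net, which adds at most one to the regret. ∎

## V. Results for Shortest Paths

Algorithm 2 is not computationally efficient. For routing, the Bellman equation can instead be solved on the network itself. The same setting provides our lower bound.

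### A. An Efficient Algorithm

Consider a directed acyclic graph with source $s_0$, one sink, and $d$ edges, each lying on a source–sink path. Let $\mathcal X\subseteq\{0,1\}^d$ consist of the $N$ such paths. Every affine function on $\mathcal X$ is *additive*, meaning a sum of edge weights, because a constant can be charged to the edges leaving $s_0$.

Let $\nu(s)$ and $\nu(e)$ be the probabilities that $\pi$ visits $s$ and $e$. Call a state *internal* if it is neither the source nor the sink. For paths $x,y$, define

$$
L(y)=\sum_{e\in y}\frac1{\nu(e)},\qquad\kappa(x,y)=\sum_{e\in x\cap y}\frac1{\nu(e)}-\sum_{\substack{s\in x\cap y\\ s\text{ internal}}}\frac1{\nu(s)}.
$$

Related edge and state decompositions appear in single-probe algorithms [12], [13].

Draw $B\sim p$. Independently, choose a uniformly random edge and draw $A$ from $p$ conditioned on using that edge. Return the additive function

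$$
g(x)=\frac d{L(A)}\,\kappa(x,A)\,\big(r(A)-r(B)\big),\tag{8}
$$

in which the term for a state $s$ is charged to every edge leaving $s$.

**Theorem 3 (Routing).** Let $\beta_s=1/(4d)$ for all $s$, and let $\pi_1$ induce the uniform distribution on paths. Algorithm 1 with (8) has $\mathrm{Reg}_T\le8d\log N$ for all $T$. It uses $O(d)$ arithmetic operations per round.

*Proof.* We first show that every additive $f$ satisfies

$$
\mathbb E_{y\sim p}[\kappa(x,y)f(y)]=f(x).\tag{9}
$$

The left side equals

$$
\sum_{e\in x}\mathbb E[f(y)\mid e\in y]-\sum_{s\in x\text{ internal}}\mathbb E[f(y)\mid s\in y].
$$

Given a visit to $s$, let $P(s)$ and $F(s)$ be the expected weights collected before and after $s$. The term for $s$ is $P(s)+F(s)$. By the Markov property, the term for an edge $e$ leaving $s$ is $P(s)+f(e)+F(e^+)$. The $P$ and $F$ terms cancel at internal states, $P$ vanishes at the source, and $F$ vanishes at the sink. This proves (9).

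The kernel $\kappa$ is symmetric and additive in each argument, so (9) gives

$$
\mathbb E_{x\sim p}\,\kappa(x,y)^2=\kappa(y,y)\le L(y).
$$

Both sums defining $\kappa(x,y)$ lie in $[0,L(y)]$, since $\nu(s)\ge\nu(e)$ when $e$ leaves $s$. Hence $|g(x)|\le d$.

The law of $A$ is $p(y)L(y)/d$. By (9), $\mathbb E[g(x)\mid B]=r(x)-r(B)$. This gives (O1) and $\mathbb E\,\mathbb E_pg=0$. Moreover,

$$
\mathbb E\,\mathbb E_pg^2\le d\,\mathbb E_{y,B\sim p}\big(r(y)-r(B)\big)^2\le d\,\Delta(p,r).
$$

Thus (5) gives (O2), and Theorem 1 gives the regret bound.

The policy $\pi_1$ weights each edge by the number of paths from its head to the sink. One forward pass computes $\nu$, and one backward pass computes (3). To draw $A$, extend the chosen edge forward by $\pi$. Extend it backward by choosing an edge $e$ into the current state $s$ with probability $\nu(e)/\nu(s)$. ∎

### B. A Lower Bound

**Theorem 4.** Consider a chain of $k$ stages, each with $n\ge8$ parallel edges. For every two-probe learner and every $T$, some fixed reward sequence gives

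$$
\mathrm{Reg}_T\ge\frac3{64}\min\Big\{T,\ \frac{k^2n}{1024}\Big\}.
$$

The proof is in the Appendix. For $n=8$ and large $T$, the bound is of order $d\log N$, which matches Theorem 3.

**Corollary 1 (Minimax rate).** Let $N\ge d\ge8$ and $\rho=d\min\{d,\log N/\log d\}$. For every $T\ge\rho$, the largest minimax regret over sets of at most $N$ actions in $\mathbb R^d$ is $\Omega(\rho)$ and $O(\rho\log^2d)$.

*Proof.* The upper bound is Theorem 2. For the lower bound, take $k=\min\{\lfloor d/8\rfloor,\lfloor\log N/\log d\rfloor\}$ and $n=\lfloor d/k\rfloor$. Then $n\ge8$, $kn\le d$ and $n^k\le N$. Since $k^2n\ge kd/2=\Omega(\rho)$, Theorem 4 gives the claim. ∎

## VI. Conclusion

Two probes remove the dependence on the horizon from adversarial linear bandits on every action set. Up to logarithms of $d$, the optimal worst-case regret is $d\min\{d,\log N\}$. The proof compares two risk-seeking evaluations: the optimistic value that drives the update, and the best-of-two payoff that the learner receives.

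Three questions remain open here. The general upper and lower bounds differ by a factor $O(\log^2d)$. We have an efficient algorithm only for shortest paths. Our guarantees hold in expectation, and high-probability versions would be useful.

## Appendix

### A. Two Tools for Lemmas 2 and 3

We first build lists and scores that depend on the average size of $f$ at each target. A minimax argument then removes this dependence, in the spirit of [14]. Call $w\in(0,\infty)^{\mathcal U}$ a *profile* of a finitely supported random $f\in\mathcal F_B$ if $\mathbb E\,a_u(f)\le w_u$ for all $u$.

**Lemma 4.** Suppose each $w$ is assigned a list of length $m$ and scores satisfying (D1), and that only finitely many different lists and scores occur. Suppose that, whenever $w$ is a profile of $f$,

$$
\mathbb E\big[S_u(f)-D_u(f)+\lambda W_u(f)\big]\le\gamma w_u\quad\text{for all }u.\tag{10}
$$

Then every $\mu$ has an $(m,\lambda,\gamma)$-design.

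*Proof.* For each of the finitely many choices $\Psi$ of list and scores, put

$$
C(\Psi,f)=\mathbb E_{u\sim\mu}\big[S_u(f)-D_u(f)+\lambda W_u(f)-\gamma a_u(f)\big].
$$

Given a finitely supported random $f$, use the profile $w_u=\mathbb E\,a_u(f)+\varepsilon$. This gives $\min_\Psi\mathbb E\,C(\Psi,f)\le\gamma\varepsilon$ for every $\varepsilon>0$, so the minimum is at most zero.

By von Neumann's minimax theorem, for each finite subset of $\mathcal F_B$, some mixture over $\Psi$ has expected cost at most zero at every member. Each $f$ imposes a closed constraint on the compact simplex of mixtures. By the finite intersection property, one mixture satisfies all the constraints. ∎

The second tool is the barycentric spanner [1]. From finitely many vectors, choose a basis of their span with the largest absolute determinant. By Cramer's rule, each of the vectors has coordinates in $[-1,1]$ in this basis.

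Put $v_u=x_u-x_u'$, so that $D_u(f)=\langle\theta,v_u\rangle$, where $\theta$ is the linear part of $f$. If all $v_u$ vanish, zero scores suffice. Otherwise, apply the spanner construction to the vectors $v_u/w_u^{2/3}$. This gives at most $d$ targets $h_i$ whose vectors $v_{h_i}$ form a basis. The coordinate functionals $\xi_i$ of this basis satisfy

$$
|\xi_i(v_u)|\le(w_u/w_{h_i})^{2/3}\quad\text{for all }u,i.\tag{11}
$$

In the next two subsections, expectations refer to a random $f$ with profile $w$. Lists shorter than required are padded with zero scores.

### B. Proof of Lemma 2

Here $D_u(f)=f(x_u)$ and $\mathbb E|f(x_u)|\le w_u$. Let $K=(16d)^3$, and let $\alpha_i$ be the coordinate functionals of an unweighted barycentric spanner of $\{v_u\}$.

Call an index $i$ *quiet for $u$* if $w_{h_i}<w_u/K^3$. Form a vector $\chi_u$ by listing all $\alpha_i(v_u)$ and then all $\xi_i(v_u)$, replacing $\xi_i(v_u)$ by zero when $i$ is quiet for $u$. It has at most $2d$ entries. By (11), each has magnitude at most $K^2$.

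*Selecting the list.* We use a determinant argument of the kind found in online row sampling [15]. Start with $M=K^{-4}I$ and scan the targets in nondecreasing order of $w_u$. If $\chi_u^\top M^{-1}\chi_u>1$, keep $u$ and add $\chi_u\chi_u^\top$ to $M$.

Each kept target at least doubles $\det M$. After $\ell$ targets have been kept, the arithmetic–geometric mean inequality gives

$$
2^\ell\le(1+\ell K^8)^{2d}.
$$

Suppose $\ell$ reached $\lfloor18d\log_2K\rfloor+1$. Since $\log_2K\le12d$, we would have $\ell+1\le K$. The display would then give $\ell\le18d\log_2K$, a contradiction. The final count therefore satisfies

$$
\ell\le54d\log_2(16d)\le216d^2.
$$

In particular, $\ell+d\le m_0$ and $1+\sqrt\ell\le16d$. The list consists of $x_b$ for each kept $b$, followed by the actions $x_{h_i}$.

*Expanding a target.* Fix $u$. There are coefficients $c_b$, supported on kept targets with $w_b\le w_u$, such that

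$$
\sum_bc_b^2\le1,\qquad\Big\|\chi_u-\sum_bc_b\chi_b\Big\|_2\le K^{-2}.\tag{12}
$$

If $u$ was kept, take $c_u=1$ and all other coefficients zero. Otherwise, let $M$ be the matrix when $u$ was scanned and put $\zeta=M^{-1}\chi_u$. Set $c_b=\chi_b^\top\zeta$ for the targets kept by then. The residual is $K^{-4}\zeta$, and

$$
K^{-4}\|\zeta\|_2^2+\sum_bc_b^2=\chi_u^\top M^{-1}\chi_u\le1,
$$

which proves (12).

Let $y=v_u-\sum_bc_bv_b$ and $z_i=\xi_i(y)$. Then

$$
f(x_u)=\sum_bc_bf(x_b)+\sum_iz_if(x_{h_i}).\tag{13}
$$

We use three facts about the residual.

- By (12), $|\alpha_i(y)|\le K^{-2}$ for all $i$. Since $|f|\le1$, this gives $|\langle\theta,y\rangle|\le dK^{-2}$.
- If $i$ is not quiet for $u$, it is not quiet for any $b$ with $c_b\neq0$. Then (12) gives $|z_i|\le K^{-2}$.
- For every $i$, (11) and $\sum_b|c_b|\le\sqrt\ell$ give $|z_i|\le16d\,(w_u/w_{h_i})^{2/3}$.

Consequently,

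$$
\begin{aligned}
|z_i|\,w_{h_i}&\le\frac{16d\,w_u}{K}\le\frac{w_u}{64d}&&\text{if $i$ is quiet},\\
z_i^2\,w_{h_i}&\le\frac{|z_i|^{3/2}w_{h_i}}{K}\le\frac{(16d)^{3/2}w_u}{K}\le\frac{w_u}{64d}&&\text{otherwise}.
\end{aligned}\tag{14}
$$

*The scores.* For target $u$, the entry $x_b$ has score $c_bf(x_b)$. The entry $x_{h_i}$ has score $\min\{1,|z_if(x_{h_i})|\}$ if $i$ is quiet, and $z_if(x_{h_i})$ otherwise. All scores have magnitude at most one.

The quiet part of (13) satisfies

$$
\sum_{i\text{ quiet}}z_if(x_{h_i})=\langle\theta,y\rangle-\sum_{i\text{ not quiet}}z_if(x_{h_i})\le2dK^{-2}\le1.
$$

If some quiet score equals one, the quiet scores sum to at least this quantity. If none does, they dominate it term by term. Hence $S_u\ge D_u$, and (D1) holds.

By (14) and $f^2\le|f|$,

$$
\mathbb E[S_u-D_u]\le2\sum_{i\text{ quiet}}|z_i|\,w_{h_i}\le\frac{w_u}{32},\qquad
\mathbb E\,W_u\le\sum_bc_b^2w_b+\frac{w_u}{64}\le\frac{65}{64}w_u.
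$$

Since $\frac1{32}+\frac{65}{512}\le\frac3{16}$, condition (10) holds.

The list and scores depend on $w$ only through the two bases, the scanning order and the set of quiet pairs. There are finitely many possibilities, so Lemma 4 applies. ∎

### C. Proof of Lemma 3

The list consists of both endpoints of each target $h_i$. Fix $u$, abbreviate $\xi_i=\xi_i(v_u)$, and put

$$
y_i=\xi_if(x_{h_i}),\qquad y_i'=\xi_if(x_{h_i}').
$$

Then $D_u=\sum_i(y_i-y_i')$ and $|y_i-y_i'|\le|\xi_i|\eta^{12}$. By (11) and $|f|\le1$,

$$
\mathbb E\big[|y_i|^{3/2}+|y_i'|^{3/2}\big]\le|\xi_i|^{3/2}w_{h_i}\le w_u.\tag{15}
$$

Call $i$ *small* if $|\xi_i|\le\eta^{-4}$, and *large* otherwise.

*Small indices.* Here $|y_i-y_i'|\le\eta^8$. Let $c(y)$ be the projection of $y$ onto $[-\eta^4,\eta^4]$, and let $\iota(y)=\mathbf 1\{|y|>\eta^4\}$. Give the two endpoints the scores

$$
c(y_i)+\eta^8\iota(y_i)\qquad\text{and}\qquad-c(y_i')+\eta^8\iota(y_i').
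$$

The map $y\mapsto y-c(y)$ is $1$-Lipschitz and vanishes where $\iota=0$. Therefore

$$
\big|(y_i-y_i')-\big(c(y_i)-c(y_i')\big)\big|\le\eta^8\big(\iota(y_i)+\iota(y_i')\big).
$$

The two scores thus sum to at least $y_i-y_i'$, with excess at most $2\eta^8(\iota(y_i)+\iota(y_i'))$. Since $\iota(y)\le\eta^{-6}|y|^{3/2}$, (15) bounds the expected excess by $2\eta^2w_u$.

A score with argument $y$ has magnitude at most $2\min\{|y|,\eta^4\}$, so its square is at most $4\eta^2|y|^{3/2}$. The index contributes at most $4\eta^2w_u$ to $\mathbb E\,W_u$.

*Large indices.* Give the endpoints the scores $\min\{|y_i|,\eta^4\}$ and $\min\{|y_i'|,\eta^4\}$. We have

$$
\sum_{i\text{ large}}(y_i-y_i')=D_u-\sum_{i\text{ small}}(y_i-y_i')\le\eta^{12}+d\eta^8\le\eta^4.
$$

If some large-index score equals $\eta^4$, these scores sum to at least this quantity. Otherwise they dominate it term by term. Also,

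$$
\mathbb E\big[|y_i|+|y_i'|\big]\le|\xi_i|\,w_{h_i}\le|\xi_i|^{-1/2}w_u\le\eta^2w_u.
$$

Each large index therefore contributes at most $2\eta^2w_u$ to the expected excess and at most $\eta^2w_u$ to $\mathbb E\,W_u$.

Combining the two cases gives $S_u\ge D_u$ and $\eta^{-1}|\psi_{u,i}|\le2\eta^3\le1$, which is (D1). It also gives

$$
\mathbb E\big[S_u-D_u+\eta^{-1}W_u\big]\le(2d\eta^2+4d\eta)\,w_u\le6d\eta\,w_u.
$$

The construction depends on $w$ only through the basis, so Lemma 4 applies. ∎

### D. Proof of Theorem 4

We use the change-of-measure method of [16]. Let $T_0=\min\{T,\lceil k^2n/1024\rceil\}$, and set all rewards to zero after round $T_0$.

*The instance.* Draw $Z_1,\dots,Z_k$ independently. Each $Z_i$ is $0$ with probability $1/4$, and is otherwise uniform on the edges $\{1,\dots,n\}$ of stage $i$.

In every round, one uniformly random stage $I$ is active, and the learner is not told which. Its edges receive independent Bernoulli rewards, with mean $3/4$ on edge $Z_I$ and mean $1/4$ on the others. Edges of inactive stages receive zero. Every path thus has reward in $\{0,1\}$.

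Compare the learner with a path that uses $Z_i$ whenever $Z_i\ne0$. Write $A^i,B^i$ for the probed edges at stage $i$. Given $I=i$, the expected regret of the round is at least

- $\frac14-\frac7{16}=-\frac3{16}$ if $Z_i=0$;
- $\frac34-\frac7{16}=\frac5{16}$ if $Z_i\neq0$ and $Z_i\notin\{A^i,B^i\}$;
- $\frac34-\frac{13}{16}=-\frac1{16}$ if $Z_i\in\{A^i,B^i\}$.

Let $H$ be the average over $i\le k$ and $t\le T_0$ of $\Pr(Z_i\in\{A_t^i,B_t^i\}\mid Z_i\neq0)$. The expected regret is at least $T_0(12-18H)/64$. It suffices to prove $H\le1/2$.

*Information in one round.* Suppose the two probes differ at $D$ stages. For every value of $Z$, the observations $(0,0)$ and $(1,1)$ each have probability at least $1/16$. The observations $(0,1)$ and $(1,0)$ each have probability at least $D/(16k)$.

Change $Z_i$ from $0$ to an edge $e$. This has no effect unless $e\in\{A^i,B^i\}$, in which case each probability changes by at most $1/(2k)$. The probabilities of $(0,1)$ and $(1,0)$ change only if $A^i\ne B^i$. Bounding KL divergence by $\chi^2$ divergence, the divergence between the two observation laws is at most

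$$
\frac{8\,\omega^i}{k}\,\mathbf 1\{e\in\{A^i,B^i\}\},\qquad\omega^i:=\frac1k+\frac{\mathbf 1\{A^i\neq B^i\}}{\max\{D,1\}}.
$$

Note that $\sum_i\omega^i\le2$.

*Information over all rounds.* Fix $i$ and the other coordinates $Z_{-i}$. Let $P_e$ be the law, when $Z_i=e$, of the history up to the choice of probes in round $T_0$. This history contains $T_0-1$ observations. By the chain rule, the average of $\mathrm{KL}(P_0\|P_e)$ over $i$, $Z_{-i}$ and $e\in\{1,\dots,n\}$ is at most

$$
\frac{16}{k^2n}\sum_i\mathbb E\Big[\sum_{t<T_0}\omega_t^i\ \Big|\ Z_i=0\Big]\le\frac{64}{k^2n}\,\mathbb E\sum_{t<T_0}\sum_i\omega_t^i\le\frac{128(T_0-1)}{k^2n}\le\frac18.
$$

The first inequality uses $\Pr(Z_i=0)=1/4$.

Under $P_0$, a uniformly random edge $e$ belongs to $\{A_t^i,B_t^i\}$ with probability at most $2/n$. Pinsker's and Jensen's inequalities give

$$
H\le\frac2n+\sqrt{\frac1{16}}\le\frac12.
$$

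The expected regret is therefore at least $3T_0/64$. The rewards were drawn independently of the learner, so some fixed sequence attains this bound. ∎
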